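# On the Range of Success of a Filled Function Method for Nearly Equal Minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Zhang, Ng, Li and Tian leaves a local minimizer by descending a filled function, and switches to a bisector direction when this descent also lowers the objective. This paper asks how much the switch enlarges the set of successful initial points. The search is studied with vanishing step size, when a nondegenerate minimizer is lower than the current one by a small gap $\Delta$. For every positive definite Hessian and almost every direction between the two minimizers, the successful part of a small level surface around the lower minimizer has area of exact order $\Delta^{\gamma_*/2}$. The exponent $\gamma_*$ is explicit, and it is always smaller than the value $n-1$ obtained without the switch. The set of successful initial points has the same order for two-well problems with a radial current well, a steep convex lower well and a small parameter $\mu$. In other problems it can be empty. For a random direction, $\gamma_*\geqslant n/4-o(n)$ with probability tending to one, whatever the Hessian, and the constant $1/4$ is best possible.

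**Key words:** Global optimization, Filled function method, Range of success, Secular equation, Transversality

## 1. Introduction

Many methods of global optimization alternate between a local search and an attempt to escape from the minimizer just found. Their cost depends on how many attempts are needed before one succeeds. This paper studies that number for the problem

$$(P)\qquad \min_{x\in X} f(x),\qquad X\subset\mathbb R^n,\quad n\geqslant2 .$$

In the approach introduced by Ge [6], the escape from a local minimizer $x_1^*$ is made by descending a filled function, which has a maximum at $x_1^*$. Further filled functions were proposed in [7, 10, 15]. Zhang, Ng, Li and Tian [16] use one that equals

$$p(x)=\mu[f(x)-f(x_1^*)]^2-\rho\|x-x_1^*\|^2 \tag{1.1}$$

wherever $f(x)\geqslant f(x_1^*)$. They consider three search directions,

$$D_1=x-x_1^*,\qquad D_2=-\nabla p,\qquad D_3=-\frac{\nabla f}{\|\nabla f\|}-\frac{\nabla p}{\|\nabla p\|}.$$

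Their algorithm starts on a small sphere around $x_1^*$ and follows $D_2$, switching to $D_3$ while $\nabla^Tf\,\nabla p>0$. They call the set of initial points that lead to a lower value of $f$ the *range of success*. They measure it in one planar example, and they note that a grid of initial points grows exponentially with $n$.

This raises a question about the switch. Does $D_3$ change the order of magnitude of the range of success, and can it remove the exponential dependence on the dimension?

Let a minimizer $x_2^*$ be lower than $x_1^*$ by a small gap $\Delta$, and let its Hessian $A$ be positive definite. Let $e$ be the unit vector from $x_1^*$ toward $x_2^*$. For a smooth problem, $D_1$ or $D_2$ alone gives a range of order $\Delta^{(n-1)/2}$. We show that the switch brings in a smaller exponent $\gamma_*=\gamma_*(A,e)$. The results are as follows, where the step size is infinitesimal and the first two items hold for every $A$ and almost every $e$.

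1. Every successful path crosses a small level surface around $x_2^*$. The part of that surface from which the search succeeds has area of exact order $\Delta^{\gamma_*/2}$ (Theorem 4.1).
2. The range of success has this exact order when $f$ is the minimum of a radial well and a sufficiently steep convex well, and $\mu$ is small (Theorem 4.3). For general $f$, the range exceeds $\Delta^{(n-1)/2}$ by a power of $1/\Delta$, provided that one path reaches $x_2^*$ with only transversal switches (Theorem 4.2). Without such a proviso the range can be empty (Problem 2).
3. For a random direction, $\gamma_*$ is at least about $n/4$, and this is sharp. The bound improves to about $n/2$ precisely up to the condition number $(5+\sqrt5)/2$ (Theorem 3.1).

To our knowledge, the order of the range of success has not been determined before. The analysis in [16] establishes descent properties of $D_3$. Zhu [17] proves convergence with probability one for a different, randomized filled function method. Sums of normalized gradients are also used in multiobjective descent [9], and Steinhoff et al. [14] give experimental evidence that they help in escaping local minima. Bégout et al. [2] study limiting directions and volume concentration for ordinary gradient descent, where all nearby paths converge to the minimizer. Here a path may pass the minimizer by, and the task is to measure the set of paths that come close.

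Our estimate near a single saddle is a form of the volume lemma of Bowen and Ruelle [3]. The main difficulty is that the direction of the gradient can visit several saddles in succession. Along such a chain, contraction at one saddle may offset expansion at the next (see, e.g., [13]). We exclude this by proving that the relevant flow is automatically transversal.

Section 2 defines the search paths and treats $D_1$ and $D_2$. Section 3 introduces the exponent and establishes its properties. The volume estimates and the main theorems are in Section 4. Two problems are solved explicitly in Section 5, and Section 6 concludes.

## 2. Search paths and the range of success

Put $x_1^*=0$ and let $X$ be a closed ball centered at $0$. The following assumptions hold throughout.

(A1) $f$ is Lipschitz on $X$ with constant $L$. It is nonnegative and vanishes exactly at $0$ and at an interior point $x_2^*\neq0$.

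(A2) $f$ is $C^\infty$ near $x_2^*$, and $A=\nabla^2f(x_2^*)$ has eigenvalues $0<\lambda_1\leqslant\dots\leqslant\lambda_n$.

(A3) The parameters are fixed, with $\rho>0$ and $0\leqslant\mu<\rho/L^2$. The initial points lie on the sphere $\|x\|=\delta$, where $0<\delta<\|x_2^*\|$.

The gap is created by raising the bottom of the first well. The objective is $f+\Delta\chi$, where $\chi\geqslant0$ is smooth, equals $1$ near $0$, and is supported in $\|x\|<\delta$. Then $0$ is a local minimizer with value $\Delta$. The search takes place in $\|x\|\geqslant\delta$, where the objective is $f$, and it succeeds on entering

$$S_\Delta=\{x\in X:\ \|x\|\geqslant\delta,\ f(x)<\Delta\}.$$

For small $\Delta$, this set lies between two balls around $x_2^*$ with radii proportional to $\sqrt\Delta$.

Until the search succeeds, (1.1) reads $p=\mu(f-\Delta)^2-\rho\|x\|^2$. We use this formula inside $S_\Delta$ as well. Write

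$$e=\frac{x_2^*}{\|x_2^*\|},\qquad \hat x=\frac{x}{\|x\|},\qquad b=-\frac{\nabla p}{\|\nabla p\|},\qquad \nu=\frac{\nabla f}{\|\nabla f\|}.$$

For small $\Delta$ we have $|f-\Delta|\leqslant L\|x\|$, and hence

$$-x^T\nabla p\geqslant2(\rho-\mu L^2)\|x\|^2>0. \tag{2.1}$$

With zero tolerances, Steps 8–12 of the algorithm in [16] therefore select the direction

$$V=\begin{cases}b-\nu&\text{if } b^T\nabla f<0\text{ and }x^T(b-\nu)\geqslant0,\\ b&\text{otherwise.}\end{cases} \tag{2.2}$$

A *search path* is a solution of $\dot x=V(x)$, where $\dot x$ is the right derivative. One-sided gradients are used at a kink of $f$. A path pushed onto a discontinuity from both sides slides along it in the sense of [4], although none of the successful paths counted below does so.

The *range of success* is the set of initial points whose paths enter $S_\Delta$. Its normalized outer surface measure is denoted by $\sigma(\Delta)$. Thus $1/\sigma(\Delta)$ represents the expected number of random initial points needed.

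The letter $C$ denotes positive constants that may depend on the problem, including $n$, but not on $\Delta$. We write $F\asymp G$ if $C^{-1}G\leqslant F\leqslant CG$. All estimates in $\Delta$ refer to sufficiently small $\Delta>0$.

The first theorem gives the benchmark for the rule (2.2).

**Theorem 2.1.** *Replace $V$ by a field $W(x,\Delta)$ that is $C^1$ and satisfies $x^TW>0$ for $x\in X$, $\|x\|\geqslant\delta$ and $0\leqslant\Delta\leqslant\Delta_0$. Then $\sigma(\Delta)\asymp\Delta^{(n-1)/2}$.*

*Proof.* Use $\|x\|$ as the independent variable. The paths then have bounded speed. They define a diffeomorphism from the initial sphere onto the sphere $\|x\|=\|x_2^*\|$, which is bi-Lipschitz uniformly in $\Delta$. A path meets $S_\Delta$ if it crosses the second sphere within $C^{-1}\sqrt\Delta$ of $x_2^*$, and only if it crosses within $C\sqrt\Delta$. □

The theorem applies to $D_1$. By (2.1), it also applies to $D_2$ when $f$ is $C^2$. Without the switch, the choice of $\mu$ in (A3) therefore affects only the constant.

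## 3. An exponent and its properties

On the unit sphere $\mathbb S\subset\mathbb R^n$ consider

$$Q(\nu)=\tfrac12(\nu-e)^TA(\nu-e).$$

A point $\nu$ is critical for $Q$ on $\mathbb S$ if

$$A(\nu-e)=c\,\nu \tag{3.1}$$

for a multiplier $c$. Coordinates in this section refer to an orthonormal eigenbasis of $A$. If $c$ is not an eigenvalue, then $\nu_i=\lambda_ie_i/(\lambda_i-c)$, and $c$ solves the secular equation

$$\sum_{i=1}^n\frac{\lambda_i^2e_i^2}{(\lambda_i-c)^2}=1. \tag{3.2}$$

Let $\alpha_1\leqslant\dots\leqslant\alpha_{n-1}$ be the eigenvalues of the quadratic form $A$ restricted to $\nu^\perp$. They satisfy $\lambda_i\leqslant\alpha_i\leqslant\lambda_{i+1}$. At a critical point, the Hessian of $Q$ on $\mathbb S$ has the eigenvalues $\alpha_i-c$.

A critical point with $e^T\nu<0$ will be called an *entry normal*. With $t_+=\max\{t,0\}$, define

$$\gamma(\nu)=\sum_{i=1}^{n-1}\Big(1-\frac{\alpha_i}{c}\Big)_+,\qquad \gamma_*=\min\{\gamma(\nu):\ \nu\text{ is an entry normal}\}. \tag{3.3}$$

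These numbers are unchanged when $A$ is multiplied by a positive constant. For $A=I$ the only entry normal is $-e$, with $c=2$, so $\gamma_*=(n-1)/2$.

The following nondegeneracy condition will be used.

(ND) Every critical point of $Q$ on $\mathbb S$ has $e^T\nu\neq0$ and $\alpha_i\neq c$ for all $i$.

**Lemma 3.1.** *An entry normal exists. Every entry normal satisfies*

$$2\lambda_1\leqslant c\leqslant2\lambda_n,\qquad \gamma(\nu)\leqslant(n-1)\Big(1-\frac{\lambda_1}{2\lambda_n}\Big).$$

*For each $A$, condition (ND) holds for almost every $e$.*

*Proof.* If $\nu$ is critical and $\tilde\nu\in\mathbb S$, then (3.1) gives

$$2Q(\tilde\nu)-2Q(\nu)=(\tilde\nu-\nu)^T(A-cI)(\tilde\nu-\nu). \tag{3.4}$$

At a maximizer of $Q$ this forces $c\geqslant\lambda_n$. The matrix $I-cA^{-1}$ is then negative semidefinite and sends $\nu$ to $e\neq0$. Hence $e^T\nu<0$.

For any critical point, put $y=A^{-1}\nu$, so that $e=\nu-cy$. Since $\|e\|=1$, either $c=0$ and $\nu=e$, or $c=2y^TAy/\|y\|^2$. This proves the two bounds.

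The point $\nu=e$ satisfies the conditions in (ND). The other critical points are the preimages of $e$ under the smooth map

$$\Psi:\mathbb S\to\mathbb S,\qquad \Psi(\nu)=\nu-2\,\frac{\nu^Ty}{\|y\|^2}\,y .$$

Suppose such a point has $\alpha_i=c$. Then there is a nonzero $\xi\perp\nu$ with $(A-cI)\xi\in\mathbb R\nu$, and so $D\Psi(\nu)\xi\in\mathbb Ry$. This vector is orthogonal to $e$, while $e^Ty=-\nu^Ty\neq0$. It is therefore zero, and $e$ is a critical value of $\Psi$. By Sard's theorem such $e$ form a null set.

Finally, $\nu^T\Psi(\nu)$ is real analytic on $\mathbb S$ and equals $-1$ at an eigenvector. Its zero set is null, and so is the image of that set under $\Psi$. □

The next lemma shows that the minimum in (3.3) is attained at the entry normal with the smallest value of $Q$. The ordering of the multipliers is classical [5].

**Lemma 3.2.** *Let $\nu,\tilde\nu$ be critical points with $Q(\nu)<Q(\tilde\nu)$. Then $c<\tilde c$ and $\alpha_i\geqslant\tilde\alpha_i$ for all $i$. If both are entry normals, then $\gamma(\nu)\leqslant\gamma(\tilde\nu)$, with strict inequality when $\gamma(\tilde\nu)>0$.*

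*Proof.* Applying (3.4) at both points and subtracting gives

$$4[Q(\tilde\nu)-Q(\nu)]=(\tilde c-c)\|\tilde\nu-\nu\|^2,$$

so $c<\tilde c$.

Put $w=Ae$ and $m_\nu(t)=\nu^T(A-tI)^{-1}\nu$. When $m_\nu(t)$ is defined and nonzero, the hyperplane $\nu^\perp$ and the line through $(A-tI)^{-1}\nu$ are complementary. They are also orthogonal for the form $A-tI$. Hence

$$\#\{i:\alpha_i<t\}=\#\{i:\lambda_i<t\}-\begin{cases}1,&m_\nu(t)<0,\\0,&m_\nu(t)>0.\end{cases}$$

By (3.1), $w=(A-tI)\nu+(t-c)\nu$ and $2Q(\nu)=2c-\nu^TA\nu+e^TAe$. It follows that

$$(t-c)^2m_\nu(t)=w^T(A-tI)^{-1}w-t-e^TAe+2Q(\nu).$$

Only the last term on the right depends on $\nu$. Thus, apart from finitely many $t$, $m_{\tilde\nu}(t)<0$ implies $m_\nu(t)<0$. The count then gives $\tilde\alpha_i\leqslant\alpha_i$. The last assertion follows from (3.3). □

Lemma 3.1 shows that $\gamma_*<n-1$. We next determine how small $\gamma_*$ can be when the direction $e$ is unrelated to the Hessian.

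**Theorem 3.1.** *Let $A$ be positive definite, let $e$ be uniformly distributed on $\mathbb S$, and let $t>0$. With probability at least $1-2/t^2$,*

$$\gamma_*\geqslant\frac n4-4t\sqrt n-1 .$$

*If $\lambda_n/\lambda_1\leqslant(5+\sqrt5)/2$, then $n/4$ may be replaced by $n/2$. As $n\to\infty$, none of the constants $1/4$, $1/2$ and $(5+\sqrt5)/2$ can be increased.*

*Proof.* For an entry normal $\nu$ put $s_i=c/\lambda_i-1>-1$. Then $e_i=-s_i\nu_i$, so

$$\sum\nu_i^2=\sum s_i^2\nu_i^2=1,\qquad \sum s_i\nu_i^2>0 .$$

We use the inequalities

$$\frac{s_+^3}{1+s}\geqslant\frac{2s^2+s-1}{4}\quad(s>-1),\qquad \frac{s_+^3}{1+s}\geqslant\frac{5s^2-1}{8}\quad\Big(s\geqslant-\frac1{\sqrt5}\Big).$$

For $s\leqslant0$ the right sides are nonpositive. For $s>0$ the inequalities reduce to $(s-1)^2(2s+1)\geqslant0$ and $(s-1)^2(3s+1)\geqslant0$.

Let $d_i=(1-\lambda_i/c)_+=(s_i)_+/(1+s_i)$. Multiplying the first inequality at $s_i$ by $\nu_i^2$ and summing gives $\sum e_i^2d_i\geqslant1/4$. Under the bound on $\lambda_n/\lambda_1$, the estimate $c\geqslant2\lambda_1$ implies $s_i\geqslant-1/\sqrt5$. The second inequality then gives $\sum e_i^2d_i\geqslant1/2$.

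The $d_i$ are nonincreasing and lie in $[0,1]$. Interlacing and summation by parts yield

$$\gamma(\nu)\geqslant\sum_{i=1}^nd_i-1\geqslant n\sum_{i=1}^ne_i^2d_i-n\omega-1,\qquad \omega=\max_j\sum_{i\leqslant j}\Big(e_i^2-\frac1n\Big).$$

Write $e=Z/\|Z\|$ with $Z$ standard Gaussian, and put $Y_j=\sum_{i\leqslant j}(Z_i^2-1)$. Then

$$\omega=\max_j\frac{Y_j-jY_n/n}{n+Y_n}.$$

By Kolmogorov's inequality, $\max_j|Y_j|\leqslant t\sqrt n$ with probability at least $1-2/t^2$. If $t\leqslant\sqrt n/2$, this event implies $n\omega\leqslant4t\sqrt n$. For larger $t$ the asserted bounds are trivial.

It remains to prove sharpness. The matrix $A=I$ settles the constant $1/2$. For the other two constants, let $A$ have the eigenvalue $1$ with multiplicity $\lceil\zeta n\rceil$, and let all other eigenvalues equal $K>2$. The squared projection of $e$ on the first eigenspace tends to $\zeta$ in probability. In the limit, (3.2) and the condition $e^T\nu<0$ become

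$$\frac{\zeta}{(c-1)^2}+\frac{1-\zeta}{(1-c/K)^2}=1,\qquad \frac{\zeta}{c-1}>\frac{1-\zeta}{1-c/K}.$$

A simple root $c\in(1,K)$ that satisfies the inequality persists under small perturbations. By interlacing, it gives $\gamma_*/n\leqslant\zeta(1-1/c)+o(1)$ in probability.

For $1/2<\zeta<1$ and $K\to\infty$ there is such a root tending to $2$. The bound tends to $\zeta/2$, which can be arbitrarily close to $1/4$.

For fixed $K$ and $\zeta=1$, the root $c=2$ is simple and the bound equals $1/2$. Its derivative with respect to $\zeta$ is $[5-(1-2/K)^{-2}]/8$, which is positive when $K>(5+\sqrt5)/2$. A slightly smaller $\zeta$ then gives a bound below $1/2$. □

The last property concerns the steepest descent flow of $Q$ on $\mathbb S$,

$$\nu'=w-(A-cI)\nu,\qquad w=Ae,\quad c=\nu^TA(\nu-e), \tag{3.5}$$

where the prime denotes $d/d\tau$. Two standard facts about a hyperbolic equilibrium of a smooth flow will be used [12, Chapter 2].

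(F1) Its local stable and unstable manifolds $W^s$ and $W^u$ are smooth and depend continuously on parameters.

(F2) If $z\in W^s$ and $E$ is a complement of $T_zW^s$, the linearized flow expands $E$ exponentially. The images of $E$ converge to the unstable subspace $E^u$ of the equilibrium. This is the inclination lemma.

Automatic transversality is known for scalar parabolic equations in one space dimension [1, 8], where it is proved by counting zeros. The proof below also uses the adjoint equation, but with a different monotone quantity.

**Theorem 3.2.** *Under (ND), all stable and unstable manifolds of (3.5) intersect transversally.*

*Proof.* This is clear at the equilibria. Let $\nu(\tau)$ be a nonconstant solution with limits $\nu_\pm$ as $\tau\to\pm\infty$. By Lemma 3.2, the multipliers satisfy $c_->c_+$. Choose the signs of the eigenvectors so that all $w_i\geqslant0$.

If transversality fails along this solution, there is a nonzero $\xi(0)\perp\nu(0)$ orthogonal to the tangent spaces of both $W^u(\nu_-)$ and $W^s(\nu_+)$. Let $\xi$ solve

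$$\xi'=(A-cI)\xi-\beta\nu,\qquad \beta=w^T\xi. \tag{3.6}$$

Then

$$(\xi_i\nu_i)'=w_i\xi_i-\beta\nu_i^2, \tag{3.7}$$

and summation shows that $\xi^T\nu\equiv0$. A tangent solution $y$ of the linearization of (3.5) satisfies $y'+(A-cI)y\in\mathbb R\nu$, so $\xi^Ty$ is constant. By (F2), applied in both time directions, $\xi(\tau)\to0$ as $\tau\to\pm\infty$.

Consider the locally Lipschitz function $J=\sum|\xi_i|\nu_i$. By (3.7), almost everywhere

$$J'=\sum w_i|\xi_i|-\beta\sum\nu_i^2\operatorname{sgn}\xi_i\geqslant\sum w_i|\xi_i|-|\beta|\geqslant0 .$$

Since $J\to0$ at both ends, $|\beta|=\sum w_i|\xi_i|$ for all $\tau$. There are two cases.

1. Suppose $\beta(\tau_0)=0$ for some $\tau_0$. Then $w_i\xi_i(\tau_0)=0$ for all $i$. By uniqueness for (3.6),
$$\xi_i(\tau)=\xi_i(\tau_0)\exp\int_{\tau_0}^{\tau}(\lambda_i-c).$$
A nonzero component can tend to zero at both ends only if $c_-\leqslant\lambda_i\leqslant c_+$, which is impossible.

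2. Otherwise we may assume $\beta>0$ everywhere. Put
$$I(\tau)=\xi(\tau)^T\nu_+\,\exp\int_0^\tau(c-c_+).$$
Since $A\nu_+=w+c_+\nu_+$, we have
$$I'=\beta\,(1-\nu^T\nu_+)\exp\int_0^\tau(c-c_+)>0 .$$
The exponential factor is bounded, because $c\to c_+$ exponentially at $+\infty$ and $c\to c_->c_+$ at $-\infty$. Thus $I$ is strictly increasing and tends to zero at both ends, which is again impossible. □

## 4. The order of the range of success

Condition (ND) is assumed throughout this section.

### 4.1. SEARCH PATHS NEAR THE LOWER MINIMIZER

Near $x_2^*$, the equation $\nabla f(x)=R\nu$ defines $x$ as a smooth function of $\nu\in\mathbb S$ and of $R$ near $0$. By Taylor's theorem, $2f=R^2k^2$, where $k$ is smooth and positive and $k^2=\nu^TA^{-1}\nu$ at $R=0$. We may therefore use $r=Rk$ in place of $R$, so that $f=r^2/2$.

Introduce the further variable $q=\Delta r$. Then

$$-\tfrac12\nabla p=\rho x-\mu\,(r^3/2-q)\,\nu/k .$$

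Hence $b$ is a smooth function of $z=(r,q,\nu)$ on $M=(-\varepsilon_0,\varepsilon_0)^2\times\mathbb S$ for a small $\varepsilon_0$. It equals $e$ on $M_0=\{r=q=0\}$. With the time change $d\tau=dt/\|\nabla f\|$, the equation $\dot x=b-\nu$ becomes

$$r'=-ar,\qquad q'=-aq,\qquad \nu'=(I-\nu\nu^T)\nabla^2f(x)(b-\nu), \tag{4.1}$$

where $a=(1-b^T\nu)/k^2\geqslant0$.

This is a smooth system on $M$ that does not contain $\Delta$. Its flow $\varphi_\tau$ exists for all $\tau\geqslant0$ and reduces to (3.5) on $M_0$. At an entry normal, (3.1) gives $a=c$. Each entry normal is thus a hyperbolic equilibrium of (4.1), with eigenvalues

$$-c,\quad -c,\quad c-\alpha_1,\ \dots,\ c-\alpha_{n-1}.$$

Its unstable manifold lies in $M_0$, and its stable manifold is transversal to $M_0$. The sum of its positive eigenvalues is $c\,\gamma(\nu)$.

Let $T(z)\in[0,\infty]$ be the first time at which $b^T\nu\geqslant0$ on the orbit of $z$, and put

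$$H(z)=\int_0^{T(z)}a(\varphi_\tau z)\,d\tau .$$

The motion along $D_3$ multiplies $f$ by $\exp(-2H)$. The function $H$ is lower semicontinuous. Since $a\geqslant0$, for every $\tau\geqslant0$,

$$H(z)\leqslant\int_0^\tau a(\varphi_sz)\,ds+H(\varphi_\tau z). \tag{4.2}$$

Fix a small $\eta>0$. Let $N$ be the component of $\{f\leqslant\eta\}$ that contains $x_2^*$, and let $\Sigma$ be its boundary. In $N$, the vector $b$ is close to $\hat x$, so the second condition in (2.2) follows from the first. Moreover, the derivative of $b^T\nabla f$ along $b$ is close to $e^TAe>0$. A path in $N$ therefore follows $b-\nu$ until $b^T\nabla f\geqslant0$. After that it follows $b$, with $f$ increasing, until it leaves $N$.

Let $G_\Delta$ be the set of points of $\Sigma$ whose paths enter $S_\Delta$ before leaving $N$. Every successful path passes through $G_\Delta$. With $\nu$ as the coordinate on $\Sigma$ and $r_0=\sqrt{2\eta}$,

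$$G_\Delta=\big\{\nu\in\mathbb S:\ H(r_0,\Delta r_0,\nu)>\tfrac12\log(\eta/\Delta)\big\}. \tag{4.3}$$

### 4.2. VOLUME ESTIMATES

Fix an entry normal $\nu_0$ with multiplier $c$, and write $\gamma=\gamma(\nu_0)$ and $z_0=(0,0,\nu_0)$. By (F1) there are smooth coordinates $(u,v)$ near $z_0$ in which the local unstable and stable manifolds are $\{v=0\}$ and $\{u=0\}$. Since $W^u\subset M_0$, we may take $v=(r,q,\bar v)$.

Let $\Phi=\varphi_1=(\Phi^u,\Phi^v)$. Choose Euclidean norms in which $D\Phi(z_0)$ strictly expands $u$ and strictly contracts $v$. Let $U=\{|u|<\varepsilon,\ |v|<\varepsilon\}$ with $\varepsilon$ small. In particular, we require $b^T\nu<0$ on $\varphi_\tau(U)$ for $0\leqslant\tau\leqslant1$.

A *sheet* is a graph $\Gamma\subset U$ of a $C^1$, $1$-Lipschitz function $v(u)$ over an open set. It is *complete* if this set is the ball $|u|<\varepsilon$. Let $\Gamma_m$ consist of the points $z\in\Gamma$ with $z,\Phi z,\dots,\Phi^mz\in U$. Volume on a submanifold is taken in its own dimension. If there are no unstable directions, a complete sheet is a point of volume one, and the next lemma is immediate.

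**Lemma 4.1.** *There is $\kappa<1$ such that the following hold, uniformly in the sheet $\Gamma$ and in $m$.*

1. *$\Phi^m(\Gamma_m)$ is a sheet, and it is complete if $\Gamma$ is. Its height and its Lipschitz constant tend to zero as $m\to\infty$.*
2. *For Borel sets $B\subset\Gamma_m$, $\ \operatorname{vol}B\asymp\exp(-c\gamma m)\operatorname{vol}\Phi^m(B)$.*
3. *On $\Gamma_m$ we have $|u|\leqslant\varepsilon\kappa^m$, $T\geqslant m$ and $\big|\int_0^ma\,d\tau-cm\big|\leqslant C$.*

*Proof.* We have $\Phi^u(0,v)=0$ and $\Phi^v(u,0)=0$, so $\partial_v\Phi^u=O(|u|)$ and $\partial_u\Phi^v=O(|v|)$. For a suitable $\kappa<1$ and small $\varepsilon$, an orbit $(u_i,v_i)$, $0\leqslant i\leqslant m$, that stays in $U$ satisfies

$$|u_i|\leqslant\varepsilon\kappa^{m-i},\qquad |v_i|\leqslant\varepsilon\kappa^i. \tag{4.4}$$

On a sheet, $u\mapsto\Phi^u(u,v(u))$ is a small Lipschitz perturbation of an expanding linear map. It is therefore expanding and open. On a complete sheet it fixes $0$, and its image covers the ball. The Lipschitz constants of the successive sheets satisfy $\ell_{i+1}\leqslant\kappa\ell_i+C\varepsilon\kappa^i$. For small $\varepsilon$ they remain at most $1$ and tend to zero. This proves Item 1.

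The logarithm of the Jacobian of $u_i\mapsto u_{i+1}$ along the sheets is $c\gamma+O(|u_i|+|v_i|)$. Likewise, $\int_i^{i+1}a\,d\tau=c+O(|u_i|+|v_i|)$. By (4.4) the errors have a bounded sum, which gives Items 2 and 3. □

**Lemma 4.2.** *Let $z_1=(r_1,0,\nu_1)\in U$ have $u=0$, and let $O$ be a neighborhood of $\nu_1$ in $\mathbb S$. For all small $|q|$ and large $s$,*

$$\operatorname{area}\{\nu\in O:\ H(r_1,q,\nu)>s\}\geqslant C^{-1}\exp(-\gamma(\nu_0)s).$$

*Proof.* Consider the complete sheets on which $v=(r_1,q,\bar v)$ is constant, with $\bar v$ close to its value at $z_1$. By Item 3 of Lemma 4.1, there is $m=s/c+O(1)$ such that $H>s$ on $\Gamma_m$. For large $s$, the same item gives $\nu\in O$ on $\Gamma_m$. By Items 1 and 2, $\operatorname{vol}\Gamma_m\asymp\exp(-\gamma s)$. Integration over $\bar v$ completes the proof. □

The upper bound must also account for orbits that pass near several entry normals. This is where Lemma 3.2 and Theorem 3.2 are needed.

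**Lemma 4.3.** *For all small $|r|$ and $|q|$ and all real $s$,*

$$\operatorname{area}\{\nu\in\mathbb S:\ H(r,q,\nu)>s\}\leqslant C\exp(-\gamma_*s).$$

*Proof.* We may assume $\gamma_*>0$, so that every entry normal has an unstable direction.

Let $E\subset T_zM$ be a nonzero subspace. Call the pair $(z,E)$ *good* if, in a chart around $z$, there are $\varepsilon_1,C>0$ with the following property. Whenever $\Gamma$ is a $C^1$ submanifold of dimension $\dim E$, lies within $\varepsilon_1$ of $z$, and has all its chords within an angle $\varepsilon_1$ of $E$, then

$$\operatorname{vol}(\Gamma\cap\{H>s\})\leqslant C\exp(-\gamma_*s)\qquad\text{for all }s .$$

A diffeomorphism acts on short chords almost as its derivative does, so the notion does not depend on the chart. It has the following properties.

(a) The good pairs form an open set. This follows by halving $\varepsilon_1$.

(b) If $(z,E)$ is good and $E\subset E'$, then $(z,E')$ is good. To see this, write $\Gamma$ as a graph over an open subset of $E'$, slice it over the translates of $E$, and apply Fubini's theorem.

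(c) If $(\varphi_\tau z,D\varphi_\tau E)$ is good for some $\tau\geqslant0$, then $(z,E)$ is good. This follows from (4.2).

(d) If the orbit of $z$ reaches $\{b^T\nu>0\}$, then $H$ is bounded near $z$, and every pair $(z,E)$ is good.

(e) If $(z_0,E^u)$ is good for an entry normal, $z\in W^s(z_0)$, and $E+T_zW^s(z_0)=T_zM$, then $(z,E)$ is good. For this, choose a complement of $T_zW^s(z_0)$ inside $E$ and apply (F2), (a), (c) and (b) in turn.

We claim that $(z_0,E^u)$ is good for every entry normal $\nu_0$. There are finitely many entry normals, so by induction we may assume the claim for those with a smaller value of $Q$.

Choose $\varepsilon'>0$ so that every point of $U$ whose image under $\Phi$ is outside $U$ has $|u|\geqslant\varepsilon'$. Put

$$F=\{(u,0):\ \varepsilon'\leqslant|u|\leqslant\varepsilon\}\subset W^u(z_0).$$

The orbit of a point $z\in F$ lies in $M_0$ and converges to a critical point with a smaller value of $Q$. If the limit is not an entry normal, then (ND) shows that (d) applies. If it is an entry normal, its stable manifold in $M$ is transversal to $W^u(z_0)$, by Theorem 3.2 and its transversality to $M_0$. Then (e) applies. In both cases $(z,T_zW^u(z_0))$ is good.

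Let $\Gamma$ be a sheet and put $B_m=\Gamma_m\setminus\Gamma_{m+1}$. Cover $F$ by finitely many of the neighborhoods supplied by these good pairs. By Item 1 of Lemma 4.1, there is $m_0$ such that for $m\geqslant m_0$ they cover $\Phi^m(B_m)$, and the chord conditions hold in them. Items 2 and 3 and (4.2) now give

$$\operatorname{vol}(B_m\cap\{H>s\})\leqslant C\exp(-c\gamma m)\exp\big(-\gamma_*(s-cm)\big),\qquad m\geqslant m_0. \tag{4.5}$$

If $\Gamma$ is close enough to $z_0$, then $B_m$ is empty for $m<m_0$. The set $\bigcap_m\Gamma_m$ has volume zero by Item 2. Two cases remain.

1. If $\gamma>\gamma_*$, the sum of (4.5) over $m$ is at most $C\exp(-\gamma_*s)$.
2. If $\gamma=\gamma_*$, Lemma 3.2 shows that no entry normal has a smaller value of $Q$. By (d), $H$ is bounded near $F$, so $H\leqslant cm+C$ on $B_m$. Only indices $m>(s-C)/c$ contribute, each by at most $C\exp(-c\gamma m)$. The sum is again at most $C\exp(-\gamma_*s)$.

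This proves the claim. Every orbit in $M_0$ converges to a critical point, so by (d) and (e) all pairs $(z,T_zM_0)$ with $z\in M_0$ are good. A finite cover of $M_0$ gives the estimate on every nearby sphere $\{(r,q)\}\times\mathbb S$. □

### 4.3. MAIN RESULTS

**Theorem 4.1.** *Assume (A1)–(A3) and (ND). For every sufficiently small $\eta>0$,*

$$\operatorname{area}G_\Delta\asymp\Delta^{\gamma_*/2}.$$

*Proof.* Use (4.3) with $s=\frac12\log(\eta/\Delta)$. Lemma 4.3 gives the upper bound. For the lower bound, apply Lemma 4.2 to an entry normal that attains $\gamma_*$, at the point $u=0$, $v=(r_0,0,0)$. □

To pass from $\Sigma$ to the initial sphere, the search must actually arrive near $x_2^*$. Call a search path for $\Delta=0$ *regular* if it satisfies two conditions.

(R1) It leaves the initial sphere transversally, stays in the interior of $X$, and tends to $x_2^*$.

(R2) $V$ is smooth in $(x,\Delta)$ near each of its points, with finitely many exceptions. At each exception, $V$ jumps across a hypersurface that depends smoothly on $\Delta$. The two one-sided fields are smooth and cross it transversally in the same sense.

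**Theorem 4.2.** *Assume (A1)–(A3) and (ND), and suppose a regular path exists. Then $\nabla f/\|\nabla f\|$ converges along it to an entry normal $\nu_0$, and*

$$\sigma(\Delta)\geqslant C^{-1}\Delta^{\gamma(\nu_0)/2},\qquad\text{where}\quad \gamma(\nu_0)\leqslant(n-1)\Big(1-\frac{\lambda_1}{2\lambda_n}\Big).$$

*Proof.* The final part of the path lies in $N$ and has $b^T\nu<0$, since otherwise $f$ would increase. It is thus an orbit of (4.1) with $q=0$ and with $a$ bounded away from zero. Hence $r$ decays exponentially, and

$$\frac{d}{d\tau}Q(\nu)=-\|\nabla_{\mathbb S}Q(\nu)\|^2+O(r).$$

Therefore $\|\nabla_{\mathbb S}Q\|^2$ is integrable along the orbit. It is also uniformly continuous, so it tends to zero. The critical points are isolated, so $\nu$ converges to one of them, say $\nu_0$, with $e^T\nu_0\leqslant0$. By (ND), $\nu_0$ is an entry normal.

Choose a point $z_1=(r_1,0,\nu_1)$ of the orbit in $U\cap\{u=0\}$. By regularity, nearby paths define a local diffeomorphism from the initial sphere to the surface $r=r_1$, which depends smoothly on $\Delta$. For small $\Delta$ its Jacobian is bounded and its image contains a fixed neighborhood $O$ of $\nu_1$. Lemma 4.2 with $s=\frac12\log(r_1^2/(2\Delta))$ gives the estimate. The bound on $\gamma(\nu_0)$ is from Lemma 3.1. □

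For the following class of problems, the exact order is obtained without any hypothesis on the paths.

**Theorem 4.3.** *Let*

$$f(x)=\min\{\phi(\|x\|),\ Kg_0(x)\},\qquad K\geqslant1 .$$

*Here $\phi$ is smooth, $\phi(0)=0$, and $\phi'>0$ on $(0,\infty)$. The function $g_0$ is smooth, has a positive definite Hessian everywhere, and attains its minimum $0$ at $x_2^*$. Suppose that $g_0(x)>\phi(\|x\|)$ for $\|x\|\leqslant\delta$ and that (ND) holds.*

*For each $K$ and all sufficiently small $\mu\geqslant0$, we have $\sigma(\Delta)\leqslant C\Delta^{\gamma_*/2}$. Moreover, there is $K_0$ such that for each $K\geqslant K_0$ and all sufficiently small $\mu\geqslant0$,*

$$\sigma(\Delta)\asymp\Delta^{\gamma_*/2}.$$

*Proof.* Put $g=Kg_0$, and call $\{g=\phi(\|x\|)\}$ the ridge. Where $\phi(\|x\|)<g$, the search direction is $\hat x$. In this proof, $b$ and $\nu$ are computed from $g$ on the whole annulus $X\cap\{\|x\|\geqslant\delta\}$.

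As $\mu\to0$, the field $b$ tends to $\hat x$ in $C^1$, uniformly for small $\Delta$. The derivative of $\hat x^T\nabla g$ along $\hat x$ is $\hat x^T\nabla^2g\,\hat x>0$. Also $\phi'$ is bounded away from zero on the annulus. For small $\mu$ we therefore have:

(i) $b^T\nabla g$ has a positive derivative along both $b$ and $\hat x$.

(ii) Where $b^T\nabla g\leqslant0$ and $x\neq x_2^*$, we have $\hat x^T(b-\nu)\geqslant1/2$, and $g-\phi(\|x\|)$ has a negative derivative along both $\hat x$ and $b-\nu$.

Suppose a path reaches a point with $g\geqslant\Delta$ and $b^T\nabla g\geqslant0$. By (i), it uses only $b$, $\hat x$ and their convex combinations from then on. The function $g$ does not decrease along these directions, because $b^T\nabla g\geqslant0$ means

$$\rho\,x^T\nabla g\geqslant\mu(g-\Delta)\|\nabla g\|^2\geqslant0 .$$

Such a path fails. By (ii), a successful path is therefore a radial segment up to the ridge, followed by an orbit of $b-\nu$, with $b^T\nabla g<0$ until it enters $S_\Delta$.

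Take $\eta<\phi(\delta)$ and a small $\Delta_0$. Consider the pairs of an initial point and a gap $\Delta\in[0,\Delta_0]$ for which this two-piece curve reaches $\Sigma$ with $b^T\nabla g\leqslant0$ throughout. The travel time is bounded by (ii), so these pairs form a compact set. Each such curve crosses the ridge and $\Sigma$ transversally. Near each pair, the map from the initial sphere to $\Sigma$ is thus a diffeomorphism that depends smoothly on $\Delta$. A finite cover gives $\sigma(\Delta)\leqslant C\operatorname{area}G_\Delta$, and Theorem 4.1 yields the upper bound.

For the lower bound, let $\nu_0$ attain $\gamma_*$, and first take $\mu=0$. The field $b-\nu$ is then independent of $K$. A point of the local stable manifold with $r>0$ and $q=0$ gives a point $y$ near $x_2^*$ whose orbit tends to $x_2^*$, with $b^T\nabla g<0$ and $\nu\to\nu_0$. Choose $K_0\geqslant1$ with $K_0g_0(y)>\phi(\|y\|)$, and fix $K\geqslant K_0$.

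By (F1), for small $\mu$ there is a point near $y$ with the same properties. Its orbit starts where $g>\phi(\|x\|)$ and ends where $g<\phi(\|x\|)$, so it crosses the ridge at a point $y_1$. By (i), $b^T\nabla g<0$ on the radial segment from the initial sphere to $y_1$. By (ii), $g>\phi(\|x\|)$ on that segment before $y_1$. The segment and the rest of the orbit form a regular path, and Theorem 4.2 applies with $\gamma(\nu_0)=\gamma_*$. □

## 5. Two explicit problems

In both problems $\mu=0$. In a round well centered at a unit vector $y$, the direction $D_3$ is used inside the ball

$$\|x\|^2+\|x-y\|^2<1 . \tag{5.1}$$

Along $D_3$, the derivative of $\|x\|+\|x-y\|$ is $(\hat x+\nu)^T(\hat x-\nu)=0$. The paths are therefore arcs of ellipses with foci $0$ and $y$. This is an analogue of the first integral in the classical pursuit problem with equal speeds [11].

**Problem 1** (Two round wells). Let $f(x)=\min\{\|x\|^2,\|x-e\|^2\}$, with $\delta<1/2$ and $\Delta=\sin^2\theta_1<\delta^2$. Radial search succeeds on the cap of angular radius $\theta_1$ around $e$.

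Under (2.2), a ray at an angle $\theta\geqslant45^\circ$ from $e$ never turns, and it fails. A ray with $\theta<45^\circ$ turns at the ridge, where $\|x\|+\|x-e\|=1/\cos\theta$. It leaves the ball (5.1) at its least distance $d<1/\sqrt2$ from $e$, where

$$d+\sqrt{1-d^2}=1/\cos\theta .$$

Success means $d<\sin\theta_1$. The range of success is thus the cap whose angular radius $\theta_3$ satisfies

$$\tan^2\theta_3=\sin2\theta_1 .$$

For $\theta_1=1^\circ$ this gives $\theta_3\approx10.6^\circ$. In dimension $n=10$, the switch then multiplies the probability of success by more than $10^9$.

**Problem 2** (An empty range). Let $\|y\|=1$ and $\|x_2^*\|=2$, with an angle of $45^\circ$ between these vectors. Let $X$ have radius $3$, let $\delta=0.1$, and put

$$f(x)=\min\{\phi(\|x\|),\ 1+\|x-y\|^2,\ 60\|x-x_2^*\|^2\}.$$

Here $\phi$ is smooth and strictly increasing, $\phi(0)=0$, and $\phi(t)=1+9t^2$ for $t\geqslant\delta$.

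Let $B$ be the ball of radius $1/2$ around $x_2^*$. The third term is inactive outside $B$, since $1+(d+3)^2<60d^2$ for $d\geqslant1/2$. The ridge between the first two terms is $\|x-y\|=3\|x\|$.

A ray at an angle $\theta$ from $y$ crosses this ridge inside the ball (5.1) exactly when $\theta<\arctan3$. The other rays do not turn. A ray that turns keeps $\|x\|+\|x-y\|<4/\sqrt{10}$. It leaves the ball (5.1) at an angle $\theta'$ with $\cos\theta'+\sin\theta'<4/\sqrt{10}$, and then continues radially.

Outside the unit ball, no path therefore has an angle strictly between $\arctan\frac13\approx18.4^\circ$ and $\arctan3\approx71.6^\circ$. The ball $B$ lies in this region. For every small $\Delta$ the range of success is empty, although radial search succeeds on an open cap. Theorem 4.2 thus fails if the existence of a regular path is not assumed.

## 6. Conclusions

The switch to $D_3$ changes the order of the set of successful points near a slightly lower minimizer. For a smooth problem, no choice of $\mu$ in (A3) achieves this with $D_2$ alone. The new exponent is obtained from the Hessian and the direction of approach by (3.1) and (3.3).

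For the problems of Theorem 4.3 with a steep lower well, suppose that radial search needs $m$ random initial points. Then the method of [16] needs on the order of $m^{\gamma_*/(n-1)}$ as the gap tends to zero. This power is $1/2$ for a round well. For a random direction in high dimension it can approach $1/4$, but it cannot be asymptotically smaller. The exponential dependence on the dimension is thus weakened and remains present.

The analysis concerns infinitesimal steps and fixed parameters, and its constants depend on the problem. For a general objective, the exact order is proved on the level surface $\Sigma$ only. Problem 2 shows that the order on the initial sphere also depends on the wells that lie in between.
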